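# Learning Welfare-Optimal Nash Equilibria from Specifications in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several agents act in an unknown finite-horizon Markov game, each with its own temporal specification, and a planner wants the $\epsilon$-Nash equilibrium of highest social welfare. Jothimurugan, Bansal, Bastani and Alur posed this problem and gave a method with no welfare guarantee. We give an algorithm that competes with every randomized, history-dependent $\epsilon$-Nash equilibrium, losing $\delta$ in welfare and in incentives. For two agents and fixed $\delta$, it runs in time $|\mathcal A|^{O(\log|\mathcal A|)}$ times a fixed polynomial in the horizon and the numbers of game and monitor states, where $\mathcal A$ is the set of joint actions. Under the Exponential Time Hypothesis, this is nearly optimal already for one-step games. The algorithm rests on a horizon-free version of the Lipton–Markakis–Mehta theorem: every equilibrium can be approximated by one that uses logarithmic supports until a rare alarm triggers a punishment. The algorithm extends to any number of agents once punishments are given. Without them, the problem is NP-hard for three agents, even at constant accuracy.

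## 1 Introduction

When agents with different tasks share an environment, a joint policy is useful only if no agent wants to abandon it. There are usually many such equilibria, and they can differ widely in how many tasks get done. Jothimurugan et al. [12] therefore asked how to learn the $\epsilon$-Nash equilibrium of highest social welfare from a simulator and one temporal specification per agent. Their method enumerates deterministic joint policies and tests whether punishments can turn them into equilibria. It has no guarantee on welfare, a limitation that they point out and leave open.

The main obstacle is computational. The best equilibrium may need both randomization and memory, and the equilibrium constraints are not convex. For one-step games, Lipton, Markakis and Mehta [14] replace each mixed action by $O(\delta^{-2}\log|\mathcal A|)$ samples from it, so that exhaustive search takes quasi-polynomial time. Over $H$ steps the sampling errors accumulate, and sampling every step to accuracy $\delta/H$ puts $H^2$ in the exponent. The best general algorithm we know of takes exponential time [6].

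We show that the horizon need not enter the exponent. We sample every step to an accuracy independent of $H$, and record in an account what each agent has gained from the sampling errors. Under honest play this account is a martingale whose total variance does not grow with $H$. An agent that exploits the errors sets off an alarm before it has gained much, and is then punished. Our contributions are the following.

- **Structure.** Every equilibrium is approximated by one whose supports along the intended play are logarithmic in $|\mathcal A|$ and independent of the horizon, the states and the specifications (Theorem 1).
- **Algorithm.** For two agents, we give a quasi-polynomial approximation scheme for the problem of [12] (Theorem 2). To our knowledge none was known, even with known transitions. It also covers discounted games, with polynomial dependence on the effective horizon (Corollary 1).
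- **Limits.** For more agents, computing punishments is the only further difficulty, and it is NP-hard at constant accuracy (Theorem 6).

*Motivating example.* A hider and a seeker each choose one of $m$ sites at every step. The seeker wins if they meet at least $3H/(2m)$ times, and the hider wins otherwise. Suppose both use at most $m/2$ sites after every trajectory. Then the hider can deviate so that they never meet, and the seeker can deviate so that they meet with probability at least $2/m$ per step. For large $H$ each deviation wins with probability close to 1, so one of the agents gains nearly $1/2$.

The direct analogue of [14] is therefore false in Markov games. We can hope for small supports only along the intended play, backed by a threat to use large ones. Such a threat deters visible deviations. But when the intended play is randomized, an agent can also cheat by favoring those sampled actions that happen to be slightly better. Most of our work concerns this second kind of deviation.

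### 1.1 Related Work

*Social welfare in one-step games.* The quasi-polynomial time of [14] is nearly optimal for welfare maximization under the Exponential Time Hypothesis (ETH) [5, 8].

*Equilibria in Markov games.* Backward induction finds some equilibrium [13], and PAC learning of general-sum games is studied in [11]. Recursion on sets of continuation payoffs goes back to [1]. For a fixed number of agents it gives efficient approximations of optimal *correlated* equilibria, where these sets are convex [10, 17].

The closest work on Nash equilibria is by Brice, Henzinger and Thejaswini [6]. They decide an approximate constrained existence problem for stopping games in exponential time, by discretizing vectors of scores and best-response scores. Our labels in Section 5 are such vectors with one extra coordinate.

*Tests and punishments.* Martingale tests are an established tool for proving that approximate equilibria exist [16]. Alon et al. [2] show that a rare test failure can be attributed to the deviating agent; see [9] for an application. Bounding the total variance along a trajectory is standard in reinforcement learning [3]. We combine these ideas to reduce support sizes.

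*Two agents versus three.* Punishments make infinitely repeated two-agent games tractable [15]. With three agents, punishment values are NP-hard to compute to inverse-polynomial accuracy [4], because the punishers randomize independently. This issue is studied for concurrent games in [6, 7]. Our hardness proof amplifies the reduction of [4].

## 2 Preliminaries

### 2.1 Markov Game

A Markov game $\mathcal M=(\mathcal S,\mathcal A,P,H,s_0)$ has $n\ge2$ agents, a finite state set $\mathcal S$, joint actions $\mathcal A=A_1\times\dots\times A_n$, transition probabilities $P(s'\mid s,a)$, horizon $H$ and initial state $s_0$. We assume $|A_i|\ge2$, so $n\le\log_2|\mathcal A|$ and $\sum_i|A_i|\le|\mathcal A|$.

A trajectory of length $t$ is a sequence $\zeta=s_0a_0s_1\cdots s_t$. A policy $\pi_i$ maps trajectories to distributions on $A_i$. Agents randomize independently, so a joint policy $\pi$ assigns a product distribution $\pi(\zeta)$ to every trajectory. As in [12], the learner can sample from $P(\cdot\mid s,a)$ at any state it has already seen.

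For $f:\mathcal A\to\mathbb R$ and a product distribution $x$, we write $f(x)$ and $f(a_j,x_{-j})$ for the corresponding expectations. For a function $g$ on trajectories and $\zeta$ ending in $s$, we write
$$g(\zeta,a)=\sum_{s'}P(s'\mid s,a)\,g(\zeta as').$$
These conventions combine, as in $g(\zeta,a_j,x_{-j})$, and they also apply to functions of time and state. A distribution is *$k$-uniform* if its probabilities are multiples of $1/k$. A product distribution is $k$-uniform if each factor is.

### 2.2 Specifications

The specification of agent $i$ is given by a *monitor*: a deterministic finite automaton that reads the trajectory and outputs a number in $[0,1]$ determined by its last state. Let $Q$ be the product of the monitors' state sets. Spectrl specifications of size at most $|\phi|$ have monitors with outputs in $\{0,1\}$ and $|Q|=2^{O(n|\phi|)}$ [12, Sect. 6].

Taking the product of $\mathcal M$ with the monitors does not change the available policies. In Sections 2.4 and 4–6 we assume this has been done, so that agent $i$ receives a terminal payoff $u_i(s_H)\in[0,1]$. We also assume there that $P$ is known. Running times omit polynomial factors in the bit lengths of the input numbers.

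### 2.3 Nash Equilibrium and Social Welfare

The score $J_i(\pi)$ is the expected output of monitor $i$ after $H$ steps. A joint policy $\pi$ is an *$\epsilon$-Nash equilibrium* ($\epsilon$-NE) if $J_i(\pi_{-i},\pi_i')\le J_i(\pi)+\epsilon$ for all $i$ and $\pi_i'$. Its welfare is $\frac1n\sum_iJ_i(\pi)$. Let $\mathrm{OPT}_\epsilon$ be the largest welfare of an $\epsilon$-NE. Exact equilibria exist by backward induction, so this is defined for all $\epsilon\ge0$.

### 2.4 Punishment Tables

The punishment values of agent $j$ are given by $m_j(H,s)=u_j(s)$ and
$$m_j(t,s)=\min_{x_{-j}}\max_{a_j}\,m_j(t,s,a_j,x_{-j}),$$
where $x_{-j}$ ranges over product distributions.

A *punishment table of accuracy $\rho$* gives, for all $j,t,s$, a number $d_j(t,s)\le\min\{1,m_j(t,s)+\rho\}$ and policies for the other agents that hold the score of $j$ from $(t,s)$ to at most $d_j(t,s)$. We take $d_j(H,s)=u_j(s)$.

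We say that *punishers may correlate* if every set of $n-1$ agents shares random bits hidden from the remaining agent. This is an extra resource, and we assume it only where stated. The following lemma is proved in Appendix A.

**Lemma 1.** *A table of accuracy $\rho$ can be computed in time $\mathrm{poly}(|\mathcal S|,|\mathcal A|,H,1/\rho)$ if $n=2$ or if punishers may correlate. In general it can be computed in time $\mathrm{poly}(|\mathcal S|)\,(H|\mathcal A|/\rho)^{O(\sum_i|A_i|)}$.*

## 3 Overview

Fix $\epsilon\ge0$ and $\delta\in(0,1)$, and set
$$\beta=\frac{\delta^2}{64n},\qquad L=\Big\lceil\log_4\frac{3n}{\beta}\Big\rceil,\qquad \rho=\frac{\delta}{8(L+1)}.$$
Let $k$ be the least integer with
$$k\ge 9n/\rho^2\qquad\text{and}\qquad 8nk|\mathcal A|\,e^{-(k-1)\rho^2/(2n^2)}\le1.\tag{1}$$
Then
$$k=O\big(n^2\delta^{-2}\log^2(n/\delta)\,\log(|\mathcal A|/\delta)\big),$$
independently of $H$, $\mathcal S$ and $Q$. Let $K=\sum_i\min\{k,|A_i|\}$.

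**Theorem 1 (Sparse equilibria).** *For every $\epsilon$-NE $\pi$ there is an $(\epsilon+\delta)$-NE $\tilde\pi$ with $J_j(\tilde\pi)\ge J_j(\pi)-\delta$ for all $j$, under which, with probability at least $1-\delta^2$, all agents use $k$-uniform distributions at all $H$ steps.*

Our algorithm keeps the two-phase design of [12]. The first phase searches implicitly over sparse policies with alarms. The second phase attaches punishments.

> **Algorithm 1.** Inputs: a simulator, monitors, $\epsilon$, $\delta$ and a failure probability $p$.
> 1. Estimate $P$ and take the product with the monitors. Replace $(\epsilon,\delta)$ by $(\epsilon+\delta/4,\ \delta/2)$ (Section 7).
> 2. Compute a punishment table of accuracy $\rho$.
> 3. Compute the label sets $T(t,s)$, and choose an admissible label of least total loss (Section 5).
> 4. Return the policy of this label, with the blame rule and punishments of Section 6.

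**Theorem 2 (Main theorem).** *Algorithm 1 uses $O\big(|\mathcal S||\mathcal A|H^2\delta^{-2}(|\mathcal S|+\log(|\mathcal A|/p))\big)$ samples. With probability at least $1-p$, it returns an $(\epsilon+\delta)$-NE with welfare at least $\mathrm{OPT}_\epsilon-\delta$. Apart from Step 2, it runs in time*
$$\big(|\mathcal S||Q||\mathcal A|H/\delta\big)^{O(n)}\,\big(|\mathcal A|k^n\big)^{O(K)}\,\mathrm{poly}(\log(1/p)).$$
*The total running time, including Step 2, is as follows.*

1. *For two agents it is $\mathrm{poly}(|\mathcal S|,|Q|,H,\log(1/p))\cdot(|\mathcal A|/\delta)^{O(k)}$. The degree of the polynomial is an absolute constant.*
2. *If punishers may correlate, a bound of the same form holds for every fixed $n$.*
3. *If each agent has a bounded number of actions, it is quasi-polynomial in $|\mathcal S|,|Q|,|\mathcal A|,H,1/\delta$ and $\log(1/p)$, and polynomial in them for fixed $n$.*

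The returned policy can be evaluated on any trajectory within the same time bound.

## 4 Sparse Policies

Fix a punishment table of accuracy $\rho$. The proofs for this section are in Appendix B.

### 4.1 Unbiased Sampling

Independent sampling is inaccurate with a small probability, and over a long horizon such failures will occur. Conditioning on accuracy introduces a bias, which also accumulates. We need samples that are always accurate and exactly unbiased.

**Lemma 2.** *Let $x$ be a product distribution on $\mathcal A$, and let $\mathcal F$ be a set of at most $|\mathcal A|$ functions $\mathcal A\to[0,1]$. There is a random $k$-uniform product distribution $\hat x$ such that:*

- *(a) $\mathbb E\,\hat x(a)=x(a)$ for all $a\in\mathcal A$;*
- *(b) $|f(\hat x)-f(x)|\le\rho$ always holds, for all $f\in\mathcal F$;*
- *(c) for every $g:\mathcal A\to\mathbb R$ and every $j$, both*
$$\mathbb E\big(g(\hat x)-g(x)\big)^2\quad\text{and}\quad\mathbb E\sum_{a_j}\hat x_j(a_j)\big(g(a_j,\hat x_{-j})-g(a_j,x_{-j})\big)^2$$
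*are at most $3\operatorname{Var}_x(g)/k$.*

### 4.2 Guarded Policies

A *guarded policy* is a joint policy $\sigma$ with a rule that stops play by raising an *alarm*, as a function of the trajectory so far. A joint action outside the support of $\sigma$ always raises an alarm at the next state. A trajectory is *live* if it has positive probability under $\sigma$ and no proper prefix of it raises an alarm.

The *guarded payoff* of agent $j$ is $u_j(s_H)$ if there is no alarm, and $d_j(\zeta)$ if there is an alarm at $\zeta$. This treats an alarm as if it punished all agents at once. Section 6 shows that the simplification costs little when alarms are rare.

We bound guarded payoffs by *caps*, which no agent can increase in expectation. For an efficient search, this property must have a proof that uses only small integers. Let
$$D=\lceil8k^n/\rho\rceil,\qquad\lambda_0=\rho/(2Hk^n),\qquad\Lambda=\{\lambda_0,2\lambda_0,4\lambda_0,\dots\}\cap(0,1].$$

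**Definition 1.** Let $x$ be a $k$-uniform product distribution. A function $\Delta:\operatorname{supp}x\to\mathbb R$ is *$j$-balanced* if there are $\lambda\in\Lambda$ and integers $z(a)\in[-D,D]$, for $a\in\operatorname{supp}x$, such that
$$x(a)\Delta(a)\le\lambda z(a)\ \text{ for all }a,\qquad\sum_{a_{-j}}z(a_j,a_{-j})\le0\ \text{ for all }a_j\in\operatorname{supp}x_j.$$

A $j$-balanced function satisfies $\Delta(a_j,x_{-j})\le0$ for all $a_j\in\operatorname{supp}x_j$. It remains $j$-balanced when its values are decreased.

**Theorem 3.** *For every $\epsilon$-NE $\pi$ there are a $k$-uniform guarded policy $\sigma$ and caps $c_j(\zeta)\in[0,2]$, defined on live trajectories, such that the following hold for all $j$.*

- *(C1) $c_j(\zeta)\ge d_j(\zeta)$ for every live $\zeta$.*
- *(C2) Let $\zeta$ be live, of length less than $H$, and not an alarm, and let $x=\sigma(\zeta)$. Then $a\mapsto c_j(\zeta,a)-c_j(\zeta)$ is $j$-balanced, and $c_j(\zeta)\ge d_j(\zeta,a_j,x_{-j})$ for all $a_j\in A_j$.*
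- *(C3) $c_j(s_0)\le J_j(\pi)+\epsilon+(4L+3)\rho$.*
- *(C4) $\Pr_\sigma[\text{alarm}]\le\beta$ and $\mathbb E_\sigma[u_j(s_H)\mathbf 1(\text{no alarm})]\ge J_j(\pi)-\rho-\beta$.*

## 5 Enumeration of Labels

There are too many sparse policies to list, so we enumerate their guarantees instead. Let
$$\eta=1/\big\lceil(H+1)(|\mathcal S|+|\mathcal A|+1)/\beta\big\rceil.$$
A *label* is a vector $y=(c,\ell,q)\in[0,3]^{2n+1}$ whose entries are multiples of $\eta$. It consists of a cap $c_j$ and a loss $\ell_j$ for each agent, and a bound $q$ on the alarm probability. We compare vectors coordinatewise, and write $\lceil\cdot\rceil_\eta$ for rounding each coordinate up to a multiple of $\eta$.

We define sets of labels backward in time. For $t<H$, the set $T(t,s,a)$ contains the labels $y$ such that
$$y\ge\sum_{s'}\big\lceil P(s'\mid s,a)\,y^{s'}\big\rceil_\eta\quad\text{for some labels }y^{s'}\in T(t+1,s'),\tag{2}$$
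where $s'$ ranges over the support of $P(\cdot\mid s,a)$. The set $T(t,s)$ contains the labels $(c,\ell,q)$ that satisfy one of three rules.

- **End.** $t=H$, and $c_j\ge u_j(s)$ and $\ell_j\ge1-u_j(s)$ for all $j$.
- **Alarm.** $q\ge1$, and $c_j\ge d_j(t,s)$ and $\ell_j\ge1$ for all $j$.
- **Play.** $t<H$, and there are a $k$-uniform product distribution $x$ and labels $y^a=(c^a,\ell^a,q^a)\in T(t,s,a)$, for $a\in\operatorname{supp}x$, such that:
  - (P1) $(\ell,q)\ge\sum_a\lceil x(a)(\ell^a,q^a)\rceil_\eta$;
  - (P2) $a\mapsto c_j^a-c_j$ is $j$-balanced for all $j$;
  - (P3) $c_j\ge d_j(t,s,a_j,x_{-j})$ for all $j$ and $a_j\in A_j$.

Store one witness for each member of each set. A label in $T(0,s_0)$ then defines a guarded policy whose memory is the current label. At an Alarm witness, the policy raises an alarm. At a Play witness, it plays $x$. After $a\in\operatorname{supp}x$ and next state $s'$, its memory becomes the label $y^{s'}$ in the witness of $y^a$.

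Call a label in $T(0,s_0)$ *admissible* if
$$q\le2\beta\qquad\text{and}\qquad c_j+\ell_j-1\le\epsilon+3\delta/4\ \text{ for all }j.$$
The following theorem is proved in Appendix C.

**Theorem 4.**

- *(a) The guarded policy of $(c,\ell,q)\in T(0,s_0)$ satisfies $\Pr[\text{alarm}]\le q$ and $\mathbb E[u_j(s_H)\mathbf 1(\text{no alarm})]\ge1-\ell_j$. Under any deviation of agent $j$, the expected guarded payoff of $j$ is at most $c_j$.*
- *(b) For every $\epsilon$-NE $\pi$, some admissible label satisfies $1-\ell_j\ge J_j(\pi)-\delta$ for all $j$.*
- *(c) All sets and witnesses can be computed in time $(|\mathcal S||\mathcal A|H/\delta)^{O(n)}(|\mathcal A|k^n)^{O(K)}$.*

## 6 Nash Equilibria Enforcement

Only one agent can be punished after an alarm, so a deviator might try to get another agent punished. Alon et al. [2] prove, by a minimax argument, that an event of probability $q$ can be attributed with error $O(\sqrt{nq})$. We claim no novelty for this bound. Since our policy must evaluate the attribution, we spell out a rule and verify it.

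Let $\sigma$ be the guarded policy of a label. Let $\alpha(\zeta)$ be the probability of an alarm from $\zeta$ onward under $\sigma$, with $\alpha=1$ at alarms. For a step from $\zeta$ to $\zeta as'$ with $x=\sigma(\zeta)$, define
$$\alpha^i=\alpha(\zeta,a_1,\dots,a_i,x_{i+1},\dots,x_n)\quad(0\le i\le n),\qquad\alpha^{n+1}=\alpha(\zeta as').$$
Thus $\alpha^0=\alpha(\zeta)$. For $1\le i\le n+1$, let $Z_i$ be the product of the ratios $\alpha^i/\alpha^{i-1}$ over the steps played up to the alarm or the horizon. A ratio with denominator zero counts as 1.

The joint policy $\tilde\sigma$ follows $\sigma$ until an alarm. If some agent has just left its support, the first such agent is blamed. Otherwise the first agent $i\le n$ with the largest $Z_i$ is blamed. The others then punish the blamed agent according to the table, and the blamed agent plays a fixed action.

The next theorem is proved in Appendix D.

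**Theorem 5.** *If $\sigma$ is the guarded policy of $(c,\ell,q)\in T(0,s_0)$, then for all $j$ and $\pi_j'$,*
$$J_j(\tilde\sigma)\ge1-\ell_j\qquad\text{and}\qquad J_j(\tilde\sigma_{-j},\pi_j')\le c_j+\sqrt{(n-1)q}.$$

For an admissible label, $\sqrt{(n-1)q}\le\sqrt{2n\beta}\le\delta/4$, so $\tilde\sigma$ is an $(\epsilon+\delta)$-NE. It is $k$-uniform until an alarm, which has probability at most $2\beta\le\delta^2$. Together with Theorem 4(b), this proves Theorem 1. It also shows that an admissible label minimizing $\sum_j\ell_j$ gives welfare at least $\mathrm{OPT}_\epsilon-\delta$ when $P$ is known.

## 7 Complexity

*Sample complexity.* As in [12], explore the states breadth first. Draw
$$N=\big\lceil32H^2\delta^{-2}\big(|\mathcal S|\ln2+\ln(|\mathcal S||\mathcal A|/p)\big)\big\rceil$$
samples for each discovered state and each joint action. For the analysis, imagine that samples are drawn at all states. Undiscovered states are unreachable in the resulting empirical game.

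Apply Hoeffding's inequality, with a union bound over state-action pairs and subsets of $\mathcal S$. With probability at least $1-p$, every empirical transition distribution is within total variation $\delta/(8H)$ of the true one. Coupling the two games step by step then shows that every score of every joint policy changes by at most $\delta/8$.

An $\epsilon$-NE of the true game is therefore an $(\epsilon+\delta/4)$-NE of the empirical game. With parameters $(\epsilon+\delta/4,\delta/2)$, Steps 2–4 return an $(\epsilon+3\delta/4)$-NE of the empirical game, with empirical welfare at least $\mathrm{OPT}_\epsilon-5\delta/8$. Extend it arbitrarily to trajectories containing an unobserved transition. In the true game it is an $(\epsilon+\delta)$-NE with welfare at least $\mathrm{OPT}_\epsilon-\delta$.

*Time complexity.* Apply Theorem 4(c) and Lemma 1 to the product game, which has $|\mathcal S||Q|$ states. On live trajectories, $\alpha$ depends only on the time, state and label, so one backward pass computes it. Its values and the products $Z_i$ are rationals of polynomial bit length.

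For fixed $n$, we have $K=O(k)$ and $k\le(|\mathcal A|/\delta)^{O(1)}$, which gives items 1 and 2. For bounded action sets, $K=O(n)$ and $n\le\log_2|\mathcal A|$, which gives item 3. This completes the proof of Theorem 2.

**Corollary 1.** *Consider a known two-agent infinite-horizon game with payoffs $(1-\gamma)\sum_t\gamma^tr_i(s_t,a_t)$, where $r_i\in[0,1]$. An $(\epsilon+\delta)$-NE with welfare at least $\mathrm{OPT}_\epsilon-\delta$ can be computed in time $\mathrm{poly}(|\mathcal S|,1/(1-\gamma))\cdot(|\mathcal A|/\delta)^{O(k)}$.*

*Proof.* Truncate the game at $H=\lceil\ln(16/\delta)/(1-\gamma)\rceil$. A monitor with $O(H^2/\delta)$ states can add up the terms $(1-\gamma)\gamma^tr_i$, each rounded down to a multiple of $\delta/(16H)$. Every score changes by at most $\delta/8$, so the argument above applies. ∎

*Lower bounds.* Under ETH there is a constant $\delta>0$ for which finding a $\delta$-NE of welfare at least $\mathrm{OPT}_0-\delta$ in an $m\times m$ bimatrix game takes time $m^{(\log m)^{1-o(1)}}$ ([5]; see [8] for the form of the exponent). Such a game is a Markov game with $H=1$ and four terminal states. The dependence on $|\mathcal A|$ in item 1 is thus nearly optimal.

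For three agents the problem is much harder. The following theorem is proved in Appendix E.

**Theorem 6.** *Fix a rational $\kappa\in(0,1/2)$. Suppose we are given a three-agent game with known transitions, unary horizon and reachability specifications, together with a deterministic joint policy $\pi$ of welfare at least $2/3$. It is NP-hard to distinguish the following cases.*

- *Punishments can be added to $\pi$ to make it an exact Nash equilibrium.*
- *Whatever punishments are added to $\pi$, some agent can gain at least $1-2\kappa$. Moreover, $\mathrm{OPT}_\epsilon\le(1+\epsilon)/3+\kappa$ for all $\epsilon$.*

*For every fixed $\delta<1/4$, it is also NP-hard to find a $\delta$-NE with welfare at least $\mathrm{OPT}_0-\delta$.*

This may seem to conflict with the polynomial-time verification in [12, Sect. 5]. That procedure treats the punishers as a single player, which lets them correlate. For $n\ge3$, its soundness needs this extra assumption.

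For example, let agent 3 choose between a score of $1/2$ and a round in which each agent picks a bit and agent 3 loses exactly when $a_1=a_2\ne a_3$. Correlated punishers hold agent 3 to $1/2$, so the first choice passes verification. Against independent punishers, agent 3 gets at least $3/4$.

## 8 Conclusions

For two agents and fixed accuracy, a near-best equilibrium of a Markov game can be learned within the time bound known for bimatrix games, up to a polynomial factor. For more agents, the only additional cost is that of independent punishment.

The result has limitations. Like those of [12], our equilibria use threats and need not be subgame perfect, and the monitors can be exponentially larger than the specifications. The guarantee relaxes both welfare and incentives by $\delta$. We have not optimized the sample bound or the exponents, and we do not claim that the algorithm is practical.

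## A Punishment Tables

*Proof of Lemma 1.* Run the recursion of Section 2.4 with $d_j$ in place of $m_j$. At each $(t,s)$ with $t<H$, record a distribution $x_{-j}$ whose value is within $\rho/(2H)$ of the minimum. Let $d_j(t,s)$ be this value, rounded up to a multiple of $1/\lceil2H/\rho\rceil$. By backward induction, the recorded distributions hold $j$ to $d_j$, and $d_j(t,s)\le m_j(t,s)+(H-t)\rho/H$.

For $n=2$, the minimization is a linear program. It is also one when punishers may correlate, and the minimum can then only be smaller. In general, try all $\lceil2H|\mathcal A|/\rho\rceil$-uniform product distributions. Since $\sum_i|A_i|\le|\mathcal A|$, one of them is within total variation $\rho/(2H)$ of a minimizer. ∎

## B Sparse Policies

### B.1 Proof of Lemma 2

We choose $\hat x_1,\dots,\hat x_n$ in order. Suppose $\hat x_1,\dots,\hat x_{i-1}$ have been chosen, and let $X_1,\dots,X_k$ be independent with law $x_i$. Let $G$ be the event that replacing $x_i$ by their empirical distribution changes $f(\hat x_1,\dots,\hat x_{i-1},x_i,\dots,x_n)$ by at most $\rho/n$ for every $f\in\mathcal F$.

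The first sample contributes at most $1/k\le\rho/(2n)$ to this change. Hoeffding's inequality for the other samples and (1) give
$$\nu:=\max_{a\in\operatorname{supp}x_i}\Pr[G^c\mid X_1=a]\le2|\mathcal A|e^{-(k-1)\rho^2/(2n^2)}\le\frac1{4nk}.$$

We now reweight the samples so that $G$ always holds and the marginals do not change. For $\psi:\operatorname{supp}x_i\to\mathbb R$, define
$$W_\psi=1+\sum_{l=1}^k\psi(X_l),\qquad R_\psi(a)=\mathbb E[\mathbf 1_{G^c}W_\psi\mid X_1=a],$$
$$\Phi\psi=R_\psi-(1-1/k)\,\mathbb E R_\psi(X_1).$$
In the supremum norm, $\Phi$ has Lipschitz constant at most $2\nu k\le1/2$, and $\|\Phi0\|\le2\nu$. So $\Phi$ has a fixed point $\psi$ with $\|\psi\|\le4\nu\le1/(nk)$.

The fixed-point equation gives $\mathbb E\psi(X_1)=\mathbb ER_\psi(X_1)/k$, and hence $\psi(a)+(k-1)\mathbb E\psi(X_1)=R_\psi(a)$. Therefore
$$\mathbb E[\mathbf 1_GW_\psi\mid X_1=a]=1+\psi(a)+(k-1)\mathbb E\psi(X_1)-R_\psi(a)=1.$$
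Thus $\mathbf 1_GW_\psi$ is a probability density with values in $[0,1+1/n]$. It is symmetric in the samples, so under it every $X_l$ still has law $x_i$. Draw the samples from this density, and let $\hat x_i$ be their empirical distribution.

The conditional mean of $\hat x_i$ given the earlier choices is $x_i$, which proves (a). The triangle inequality proves (b).

For (c), the joint density of all $nk$ samples relative to independent sampling is at most $(1+1/n)^n\le3$. Both quantities are expectations of nonnegative variables, so it suffices to bound them by $\operatorname{Var}_x(g)/k$ under independent sampling.

Order each agent's samples in any fixed way, and match them into $k$ joint actions. These are independent with law $x$, so the average of $g$ over them has mean $g(x)$ and variance $\operatorname{Var}_x(g)/k$. Averaging over all orderings gives $g(\hat x)$. Jensen's inequality now proves the first bound.

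For the second bound, apply the same argument to $g(a_j,\cdot)$, and use the independence of $\hat x_j$ and $\hat x_{-j}$. The quantity is at most
$$\frac1k\sum_{a_j}x_j(a_j)\operatorname{Var}_{x_{-j}}\big(g(a_j,\cdot)\big)\le\frac1k\operatorname{Var}_x(g).\qquad∎$$

### B.2 Proof of Theorem 3

Let $v_j(\zeta)$ be the continuation score of $j$ under $\pi$, and let $b_j(\zeta)$ be its best-response score against $\pi_{-j}$. Both equal $u_j$ at length $H$. For shorter $\zeta$, with $x=\pi(\zeta)$,
$$v_j(\zeta)=v_j(\zeta,x),\qquad b_j(\zeta)=\max_{a_j}b_j(\zeta,a_j,x_{-j}).$$
Backward induction gives $m_j\le b_j$, so $d_j\le b_j+\rho$. Also $b_j(s_0)\le J_j(\pi)+\epsilon$.

We construct $\sigma$ at random, carrying out Steps 1 and 2 independently at every trajectory $\zeta$ of length less than $H$.

**Step 1: Sampling.** Apply Lemma 2 to $x=\pi(\zeta)$ and the functions $a\mapsto b_j(\zeta,a_j',a_{-j})$, one for each $j$ and $a_j'\in A_j$. Set $\sigma(\zeta)=\hat x$, and define
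$$\xi_j(a_j)=b_j(\zeta,a_j,\hat x_{-j})-b_j(\zeta,a_j,x_{-j}),\qquad\Delta_j(a)=b_j(\zeta,a)-b_j(\zeta)-\xi_j(a_j).$$
Then $|\xi_j|\le\rho$ and $|\Delta_j|\le2$. For every $a_j$,
$$\Delta_j(a_j,\hat x_{-j})=b_j(\zeta,a_j,x_{-j})-b_j(\zeta)\le0.\tag{3}$$

**Step 2: Rounding.** Fix $j$, and let $\mu=\max_a\hat x(a)|\Delta_j(a)|\le2$. Let $\lambda$ be the least element of $\Lambda$ with $\mu\le\lambda D$. It exists because $\max\Lambda>1/2$, and it satisfies $\lambda\le\max\{\lambda_0,2\mu/D\}$.

For each $a_j\in\operatorname{supp}\hat x_j$, list the supported joint actions $a$ with this $j$-th component. Let $0=S_0,S_1,S_2,\dots$ be the partial sums of $\hat x(a)\Delta_j(a)/\lambda$ along the list. Draw $U$ uniformly from $[0,1)$, and give the $l$-th action the integer
$$z(a)=\lfloor U+S_l\rfloor-\lfloor U+S_{l-1}\rfloor.$$
This is the floor or ceiling of $\hat x(a)\Delta_j(a)/\lambda$, and has that number as its mean. In particular $|z(a)|\le D$. The last partial sum is nonpositive by (3), so the integers in each list sum to at most zero.

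On the support of $\hat x$, put $r_j(a)=\lambda z(a)/\hat x(a)-\Delta_j(a)$. Then $\Delta_j+r_j$ is $j$-balanced, and $r_j(a)$ has mean zero given $\hat x$. Since $\hat x(a)\ge k^{-n}$,
$$|r_j(a)|\le\lambda k^n\le\max\{\rho/(2H),\ \rho\mu/4\}\le\rho.\tag{4}$$

**Step 3: Accounts and caps.** Define accounts along supported actions by
$$e_j(s_0)=0,\qquad e_j(\zeta as')=e_j(\zeta)+\xi_j(a_j)-r_j(a).$$
Raise an alarm as soon as $|e_j|>4L\rho$ for some $j$, or an unsupported action is played. Set
$$c_j(\zeta)=b_j(\zeta)-e_j(\zeta)+(4L+3)\rho.$$

Each step changes an account by at most $2\rho$. Hence on live trajectories
$$b_j+\rho\le c_j\le1+(8L+5)\rho\le2,$$
which proves (C1). If $\zeta$ is not an alarm and has length less than $H$, then for all $a_j$,
$$d_j(\zeta,a_j,\hat x_{-j})\le b_j(\zeta,a_j,\hat x_{-j})+\rho\le b_j(\zeta)+2\rho\le c_j(\zeta).$$
Moreover $c_j(\zeta,a)-c_j(\zeta)=\Delta_j(a)+r_j(a)$. This proves (C2), and (C3) is immediate.

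These three properties hold for every outcome of the construction. It remains to find an outcome that satisfies (C4).

**Step 4: Total variance.** Draw the construction, and then play $\sigma$ for all $H$ steps, ignoring alarms. Let $\zeta_t$ be the trajectory at time $t$. Let $\mathcal G_t$ be generated by $\zeta_t$ and the draws made at its proper prefixes. The draws at $\zeta_t$ are fresh, so by Lemma 2(a) the next joint action has law $\pi(\zeta_t)$ given $\mathcal G_t$. The trajectory therefore evolves exactly as under $\pi$.

Fix $j$, write $x=\pi(\zeta_t)$, and let
$$\omega_t=\sum_ax(a)\big(b_j(\zeta_t,a)-b_j(\zeta_t)\big)^2\ \ge\ \operatorname{Var}_x\big(b_j(\zeta_t,\cdot)\big).$$
The process $B_t=1-b_j(\zeta_t)$ is a submartingale with values in $[0,1]$. Thus
$$\mathbb E[B_{t+1}^2-B_t^2\mid\mathcal G_t]\ge\mathbb E[(B_{t+1}-B_t)^2\mid\mathcal G_t]\ge\omega_t.$$
Summing over time gives, for every $t$,
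$$\mathbb E\Big[\sum_{t'\ge t}\omega_{t'}\,\Big|\,\mathcal G_t\Big]\le1.\tag{5}$$

Let $I_t=\xi_j(a_j)-r_j(a)$ be the account increment at time $t$. In the next three displays, expectations are conditional on $\mathcal G_t$. Lemma 2(a) gives
$$\mathbb E\,\xi_j(a_j)=\mathbb E\,b_j(\zeta_t,\hat x)-\mathbb E\,b_j(\zeta_t,\hat x_j,x_{-j})=0.$$
Lemma 2 and (1) give
$$\mathbb E\,\xi_j(a_j)^2\le\frac{3\omega_t}k\le\frac{\rho^2\omega_t}2,\qquad\mathbb E\mu^2\le\mathbb E\,\Delta_j(a)^2\le2\omega_t+\frac{6\omega_t}k\le4\omega_t.$$
Then (4) gives
$$\mathbb E\,r_j(a)^2\le\frac{\rho^2}{4H^2}+\frac{\rho^2\omega_t}4.$$

The error $r_j(a)$ has mean zero given $\mathcal G_t$, $\hat x$ and $a$, so it is uncorrelated with $\xi_j(a_j)$. Hence $e_j(\zeta_t)$ is a martingale, and by (5),
$$\mathbb E\Big[\sum_{t'\ge t}I_{t'}^2\,\Big|\,\mathcal G_t\Big]\le\rho^2\quad\text{for every }t.\tag{6}$$

**Step 5: Alarms are rare.** We use the standard John–Nirenberg stopping argument. Let $\tau_0=0$. Let $\tau_{l+1}$ be the first time after $\tau_l$ at which $e_j$ differs from its value at $\tau_l$ by more than $2\rho$, or $\infty$ if there is none.

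By (6) and Kolmogorov's maximal inequality, $\Pr[\tau_{l+1}<\infty\mid\tau_l<\infty]\le1/4$. The account changes by at most $4\rho$ between consecutive stopping times, so $\tau_L=\infty$ implies $|e_j|\le4L\rho$ throughout.

The alarm probability, averaged over the construction, is therefore at most $n4^{-L}\le\beta/3$. By Markov's inequality, $\Pr_\sigma[\text{alarm}]\le\beta$ with probability at least $2/3$ over the construction.

**Step 6: Scores are preserved.** Let $Y_t=v_j(\zeta_t,\sigma(\zeta_t))-v_j(\zeta_t,\pi(\zeta_t))$. For a fixed outcome of the construction, telescoping $v_j$ gives
$$J_j(\sigma)-J_j(\pi)=\mathbb E_\sigma\sum_tY_t.$$

In the experiment of Step 4, Lemma 2 shows that the $Y_t$ are martingale differences, with
$$\mathbb E[Y_t^2\mid\mathcal G_t]\le\tfrac3k\operatorname{Var}_{\pi(\zeta_t)}\big(v_j(\zeta_t,\cdot)\big).$$
The proof of (5) also applies to the martingale $v_j(\zeta_t)$, so $\mathbb E(\sum_tY_t)^2\le3/k$. By Jensen's inequality and (1),
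$$\mathbb E\sum_j\big(J_j(\sigma)-J_j(\pi)\big)^2\le3n/k\le\rho^2/3.$$
With probability at least $2/3$, all scores of $\sigma$ are thus within $\rho$ of those of $\pi$.

Some outcome satisfies the conclusions of both Steps 5 and 6. Discarding the plays with an alarm lowers each score by at most $\beta$, which proves (C4). ∎

## C Enumeration of Labels

*Proof of Theorem 4(a).* We prove the three bounds for every label in $T(t,s)$, by backward induction on $t$. They are immediate for End and Alarm witnesses.

At a Play witness, (2) and the induction hypothesis give the bounds with label $y^a$, conditionally on any $a\in\operatorname{supp}x$. Then (P1) gives the first two bounds.

Suppose agent $j$ chooses $a_j\in\operatorname{supp}x_j$. Its expected guarded payoff is at most $\sum_{a_{-j}}x_{-j}(a_{-j})c_j^a$, which is at most $c_j$ by (P2). Any other choice raises an alarm at the next state and yields $d_j(t,s,a_j,x_{-j})$, which is at most $c_j$ by (P3). ∎

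*Proof of Theorem 4(b).* Take $\sigma$ and its caps from Theorem 3. For live $\zeta$, define $y^*(\zeta)=(c(\zeta),\ell(\zeta),q(\zeta))$ by
$$\ell_j(\zeta)=1-\mathbb E_\sigma[u_j(s_H)\mathbf 1(\text{no alarm})\mid\zeta],\qquad q(\zeta)=\Pr\nolimits_\sigma[\text{alarm}\mid\zeta].$$
Let $\theta=\eta(|\mathcal S|+|\mathcal A|+1)\le\beta/(H+1)$. Below, a scalar added to a vector is added to each coordinate.

We claim that if $\zeta$ is live, has length $t$ and ends in $s$, then every label $y\ge y^*(\zeta)+(H-t)\theta$ lies in $T(t,s)$. If $\zeta$ is an alarm or $t=H$, this follows from (C1) and the Alarm or End rule.

Otherwise let $x=\sigma(\zeta)$. For $a\in\operatorname{supp}x$ and each possible next state $s'$, set
$$y^{a,s'}=\big\lceil y^*(\zeta as')+(H-t-1)\theta\big\rceil_\eta,\qquad y^a=\sum_{s'}\big\lceil P(s'\mid s,a)\,y^{a,s'}\big\rceil_\eta.$$
Counting the roundings gives
$$y^a\le y^*(\zeta,a)+(H-t)\theta-\eta|\mathcal A|.\tag{7}$$
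All these vectors have entries at most $2+\beta$, so they are labels. By induction $y^{a,s'}\in T(t+1,s')$, and hence $y^a\in T(t,s,a)$.

Averaging (7) over $x$ proves (P1). Inequality (7) also gives $c_j^a-c_j\le c_j(\zeta,a)-c_j(\zeta)$, so (C2) implies (P2). Finally, (P3) follows from (C2) and $c_j\ge c_j(\zeta)$. This proves the claim.

Now take the label $\lceil y^*(s_0)+H\theta\rceil_\eta\le y^*(s_0)+\beta$. By (C3) and (C4),
$$q\le2\beta,\qquad 1-\ell_j\ge J_j(\pi)-\rho-2\beta\ge J_j(\pi)-\delta,$$
$$c_j+\ell_j-1\le\epsilon+(4L+4)\rho+3\beta\le\epsilon+3\delta/4.$$
This label is admissible. ∎

*Proof of Theorem 4(c).* There are $(|\mathcal S||\mathcal A|H/\delta)^{O(n)}$ labels. To compute $T(t,s,a)$, scan the next states and keep the set of attainable partial sums in (2). Discard sums with an entry above 3.

For the Play rule, enumerate $x$, the cap vector $c$, and scales $\lambda_1,\dots,\lambda_n\in\Lambda$. There are at most $(|\mathcal A|(k+1))^K$ choices of $x$, and $(|\mathcal A|H/\delta)^{O(n)}$ choices of scales.

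For each choice, scan the actions $a\in\operatorname{supp}x$ and try every $y^a\in T(t,s,a)$. For each $j$, take the least integer $z_j(a)\ge-D$ with $x(a)(c_j^a-c_j)\le\lambda_jz_j(a)$, and reject $y^a$ if this integer exceeds $D$. During the scan, keep the attainable combinations of the partial sum in (P1) and the partial sums $\sum_{a_{-j}}z_j(a_j,a_{-j})$.

There are at most $K$ sums of the second kind. Each is an integer of absolute value at most $k^nD=k^{O(n)}$, so together they take $k^{O(nK)}$ values. Conditions (P1) and (P2) can be read from the final sums, and (P3) is checked directly. Back pointers give the witnesses. Multiplying these counts proves the bound. ∎

## D Nash Equilibria Enforcement

*Proof of Theorem 5.* Payoffs are nonnegative, so the first inequality follows from Theorem 4(a).

Suppose only agent $j$ deviates. If $j$ is blamed at $\zeta$, its continuation score is at most $d_j(\zeta)$. If another agent is blamed, that score is at most 1. By Theorem 4(a), it suffices to show that another agent is blamed with probability at most $\sqrt{(n-1)q}$.

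For $i\le n$, the ratio $\alpha^i/\alpha^{i-1}$ depends only on $\zeta$ and $a_1,\dots,a_i$. It has mean 1 when $a_i\sim x_i$, whatever the earlier coordinates are. Likewise, $\alpha^{n+1}/\alpha^n$ has mean 1 over $s'$. Given $\zeta$ and $a_j$, the other agents' actions are independent with laws $x_i$. Integrating over $s'$, and then over these actions in decreasing order of index, shows that the product of the ratios with $i\ne j$ also has mean 1. Iterating over the steps, the variables
$$Y=\sum_{i\le n,\ i\ne j}Z_i\qquad\text{and}\qquad Z=\prod_{i\le n+1,\ i\ne j}Z_i$$
have means $n-1$ and $1$ under the deviation.

If another agent is blamed, then nobody has left the support. The trajectory thus has positive probability under $\sigma$ and ends in an alarm, so all denominators along it are positive. The ratios telescope to $\alpha(s_0)Z_jZ=1$. The blame rule gives $Z_j\le Y$, and $\alpha(s_0)\le q$, so $qYZ\ge1$. By the Cauchy–Schwarz inequality, this event has probability at most
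$$\mathbb E\sqrt{qYZ}\le\sqrt{q\,\mathbb EY\,\mathbb EZ}=\sqrt{(n-1)q}.\qquad∎$$

## E Three Agents

*Proof of Theorem 6.* We reduce from 3-colorability of a graph with $N\ge2$ vertices, using the following round from [4].

Agents 1 and 2 each choose a vertex and a color. Agent 3 names one of them and guesses its vertex. Agent 3 earns a point if the guess is correct or if the two choices *conflict*. A conflict is either the same vertex with different colors, or adjacent vertices with the same color.

If the graph is 3-colorable, agents 1 and 2 can choose independent uniform vertices and use a fixed proper coloring. Agent 3 then earns a point with probability $1/N$.

Suppose the graph is not 3-colorable, and let $g=1/(72N^2)$. We show that against any product distribution, agent 3 can earn a point with probability at least $1/N+g$.

- If either agent gives some vertex probability at least $1/N+1/(2N^2)$, agent 3 guesses it.
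- Otherwise, both give every vertex probability at least $1/(2N)$. For each agent, color every vertex with its likeliest color. Each of these vertex-color pairs has probability at least $1/(6N)$. The two colorings either differ or are the same improper coloring, so a conflict has probability $\chi\ge1/(36N^2)$. A uniform guess earns a point with probability $\chi+(1-\chi)/N\ge1/N+g$.

In the Markov game, agent 3 first chooses whether to *comply* or *challenge*. If it complies, agents 1 and 2 reach their goals, and agent 3 reaches its goal with probability $\kappa$. If it challenges, agents 1 and 2 fail, and $R=\lceil2g^{-2}\ln(1/\kappa)\rceil$ rounds are played. Agent 3 then reaches its goal if it earns at least $R(1/N+g/2)$ points. The state stores the round and the number of points, so the game has polynomial size. Let $\pi$ be a constant joint policy in which agent 3 complies. Its welfare is $(2+\kappa)/3$.

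If the graph is 3-colorable, the Azuma–Hoeffding inequality shows that the coloring strategy holds a challenger to $e^{-Rg^2/2}\le\kappa$. With this punishment, $\pi$ is an exact equilibrium.

Otherwise, the same inequality shows that agent 3 can obtain at least $1-\kappa$ against any policies of the others. It therefore gains at least $1-2\kappa$ by deviating from $\pi$.

Now consider any joint policy in which agent 3 complies with probability $w$. Its welfare is at most $(1+w+\kappa)/3$, and $J_3\le1-w(1-\kappa)$. If the graph is not 3-colorable and the policy is an $\epsilon$-NE, then $J_3\ge1-\kappa-\epsilon$, so $w\le\epsilon+2\kappa$. This gives $\mathrm{OPT}_\epsilon\le(1+\epsilon)/3+\kappa$.

Finally, take a $\delta$-NE with welfare at least $\mathrm{OPT}_0-\delta$. It has $w\ge1-3\delta-\kappa$ if the graph is 3-colorable, and $w\le\delta+2\kappa$ otherwise. For $\delta<1/4$ and $\kappa<(1-4\delta)/3$ these ranges are disjoint, so its first step decides 3-colorability. ∎
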